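# How Large Can an Innovated Block Be? Minimax Limits in Ultra-Large Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ISEE method of Fan and Lv estimates the innovated vector $\Omega\mathbf x$ in blocks of bounded size and recovers a sparse precision matrix $\Omega$ entry by entry. We ask how far any method can go when the block size $t$ grows and error is measured in spectral norm. We consider graphs of degree at most $K$ with bounded spectrum, with $p\ge K^\nu$ for some $\nu>2$ and $\log p\le t\le K^2/\log p$. Up to a factor $\log p$, the minimax error for a $t\times t$ principal block is $\min\{1,\sqrt{t/n}+K\sqrt t/n\}$. When $K^2(\log p)/n$ is small, we find the rates up to constants and attain them in polynomial time. They are the oracle rate $\sqrt{t/n}$ for the block and $(K/n)^{1/2}(t\log p)^{1/4}$ for its innovated transformation. No estimator attains the oracle rate when $K^2(\log p)/n\to\infty$ and $t=o(n)$. An example shows that the bias of ISEE itself can grow linearly in $t$.

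*Key words:* Gaussian graphical model, precision matrix, innovated transformation, subnetwork, minimax lower bound, spectral norm.

## 1. Introduction

In a very large network, interest often centers on one group of nodes, such as a genetic pathway or a market sector. In a Gaussian graphical model with precision matrix $\Omega$, the dependence within a group $A$ given all other nodes is described by the principal block $\Omega_A$. To invert this block, or to use it for all linear combinations of the nodes in $A$ at once, one needs accuracy in spectral norm.

Fan and Lv [6] base their innovated scalable efficient estimation (ISEE) on the fact that $\widetilde{\mathbf x}=\Omega\mathbf x$ has covariance matrix $\Omega$. They estimate $\widetilde{\mathbf x}$ one block at a time and then form a sample covariance matrix. Write $\lambda=\{(\log p)/n\}^{1/2}$ and let $K$ bound the degree of the graph. Under conditions that imply $K\lambda=o(1)$, their bias corrected estimator has entrywise error $O(\lambda)$, as if $\widetilde{\mathbf x}$ were observed. Their theory uses blocks of bounded size, and they remark that this restriction can be relaxed. An oracle observing $\widetilde{\mathbf x}_A$ would estimate a block of $t$ nodes with spectral error $O(\sqrt{t/n})$. It is natural to ask how much of this accuracy remains available as $t$ grows.

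Existing optimality theory treats the two extremes. For one entry or a bounded block, Ren, Sun, Zhang and Zhou [13] obtain the rate $n^{-1/2}+K\lambda^2$ when $p\ge K^\nu$ with $\nu>2$. For the whole matrix, the spectral rate is $K\lambda$ under conditions that force $K\ll\sqrt n$ [3, 13, 14]. Adding up entrywise biases suggests a bias of $tK\lambda^2$ for a block, so that only blocks of about $n/K$ nodes could be estimated.

In this paper we show that the unavoidable bias grows like $\sqrt t$. Suppose that the spectrum is bounded, $p\ge K^\nu$ and $\log p\le t\le K^2/\log p$. Our main result is a lower bound of order $K\sqrt{t\log p}/n$ when $K\sqrt t\,\lambda^2\le1$, and of order $\min\{1,K\sqrt t/n\}$ in general. It comes from graphs in which weak links inside the block nearly cancel the effect of weak links leaving it. We match the bound up to constants when $K\lambda$ is small, and up to a logarithmic factor otherwise. For $K\gg\sqrt n$ the largest estimable block therefore has about $(n/K)^2$ nodes, ignoring logarithms. ISEE can already fail at about $n/K$ nodes.

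Section 2 gives the setting, the estimators and related work. Section 3 states the results, Section 4 applies them to the choice of block size, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2. Estimation of growing blocks in ultra-large Gaussian graphical models

### 2.1. Model setting

The rows of the $n\times p$ data matrix $\mathbf X$ are independent copies of $\mathbf x\sim N(0,\Sigma)$. As in [6], $\Omega=\Sigma^{-1}$ belongs to the class $\mathcal G(M,K)$ of matrices with at most $K$ nonzero off-diagonal entries per row and eigenvalues in $[M^{-1},M]$. Here $M>1$ is fixed.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\max}$ for the largest absolute entry. The symbol $\|\cdot\|_1$ denotes the $L_1$-norm of a vector, or the largest absolute row sum of a symmetric matrix. Put $\ell=\log p$, so that $\lambda^2=\ell/n$.

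Fix a set $A$ of $t$ nodes. We estimate both $\Omega_A$ and the $p\times t$ matrix $\Gamma=\Omega_{\cdot A}$. The latter defines the innovated block, since $\widetilde{\mathbf x}_A=\Gamma^T\mathbf x$. The minimax error for the block is
$$
\mathcal R_{\rm blk}=\inf\Big\{u:\ \text{some estimator satisfies }\inf_{\Omega\in\mathcal G(M,K)}P_\Omega\big(\|\widehat\Omega_A-\Omega_A\|\le u\big)\ge 2/3\Big\}.
$$
The minimax error $\mathcal R_{\rm inn}$ for $\Gamma$ is defined in the same way. Both are nondecreasing in $t$ and at most $M$.

### 2.2. Estimation procedures

Half of the sample is used to construct an estimator $\widehat\Gamma$. With $S_0$ the sample covariance matrix of the other half, set
$$
\widehat\Omega_A=\widehat\Gamma_{A\cdot}+\widehat\Gamma_{A\cdot}^T-\widehat\Gamma^TS_0\widehat\Gamma. \tag{1}
$$
The bias of (1) is quadratic in $\widehat\Gamma-\Gamma$. We use two constructions of $\widehat\Gamma$.

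**a) Row refitting.** Start from an estimator $\Omega^0$, based on $\lfloor n/4\rfloor$ observations, such that
$$
\operatorname{supp}(\Omega^0)\subset\operatorname{supp}(\Omega),\qquad \|\Omega^0-\Omega\|_{\max}\le C_0\lambda. \tag{2}
$$
By Theorem 3 of [13], if $K\lambda^2$ is sufficiently small, then for any fixed $\delta>0$ their pairwise scaled Lasso estimator, suitably tuned, has entrywise error at most $C\max(K\lambda^2,\lambda)$. This holds with probability $1-o(p^{-\delta})$ uniformly over $\mathcal G(M,K)$. When $K\lambda\le1$, deleting the entries that do not exceed this bound gives (2).

Let $m=\lceil K\sqrt{t\ell}\rceil$. One round of refitting takes a $p\times t$ matrix $U$ and three fresh batches of size $N$, with sample covariance matrices $S_1,S_2,S_3$. It computes
$$
Y_k=(I-\Omega^0S_k)U,\qquad k=1,2,3.
$$
The score $s_i$ of node $i$ is the inner product of the $i$th rows of $Y_1$ and $Y_2$. Let $H$ contain the $\min(m,p)$ nodes with the largest scores, and let $\Pi_H$ be the coordinate projection on $H$. The output is
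$$
U^+=\Omega^0_{\cdot A}+\Pi_HY_3. \tag{3}
$$
Let $j_0$ be the least positive integer with $2^{j_0}m\ge K^2\ell$. Starting from $\Omega^0_{\cdot A}$, run (3) with batch sizes $N_j=\lfloor 2^{-j}n/12\rfloor$ for $j=j_0,\dots,1$. The last output is $\widehat\Gamma$.

**b) Constrained fitting.** Let $S$ be the sample covariance matrix of the first half of the data, and now let $m=\lceil K\sqrt t\rceil$. Take for $\widehat\Gamma$ any measurable choice of a matrix $U$ with at most $K+1$ nonzero entries per column such that
$$
\|SU-I_{\cdot A}\|_{\max}\le C_1\lambda,\qquad \max_{|T|\le m}\|\Pi_T(SU-I_{\cdot A})\|\le C_1\sqrt m\,\lambda. \tag{4}
$$
Here $C_1$ is a large constant. Set $\widehat\Gamma=0$ if no such matrix exists.

### 2.3. Comparisons with existing methods

Several ingredients are borrowed. Formula (1) is a split-sample block version of the de-sparsified estimator of Janková and van de Geer [8]. The first constraint in (4) is that of CLIME [2]. The second follows the idea of Ma and Wu [10] that all small residual submatrices should look like noise. The update (3) is a relative of iterative hard thresholding [1].

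The closest lower bounds are those of [13] and [3, 4]. The former hides weak links attached to a bounded set of nodes. The latter use sparse nonnegative matrices with a large singular value. Our construction couples these two devices through the Schur complement identity that underlies latent variable graphical models [5].

Ma and Wu [10] study unitarily invariant losses for matrices supported on a small submatrix. Klopp and Tsybakov [9] study matrices with sparse rows under losses that add up over rows. Mitra and Zhang [11] treat growing groups of regression coefficients under group sparsity. In our problem the columns of $\Gamma$ may have unrelated supports, and the loss does not separate over columns. To our knowledge, the rates below have not appeared before.

### 2.4. Computation

After the initial regressions, row refitting needs only matrix products and sorting, so it runs in polynomial time. Constrained fitting is a combinatorial search. We use it to show that the lower bound remains nearly tight for large $K$.

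## 3. Limits of efficiency for growing blocks

### 3.1. Technical conditions

**Condition 1.** For some constant $\nu>2$, we have $p\ge K^\nu$ and $\ell\le t\le K^2/\ell$.

The first requirement is the one used for a single entry in [13]. Near the upper end of the range of $t$, the oracle rate $\sqrt{t/n}$ meets the whole-matrix rate $K\lambda$ up to logarithms.

Throughout, $\delta>0$ is any fixed constant and $p$ is sufficiently large. Positive constants $c,C$ depend only on $M$, $\nu$ and $\delta$, unless stated otherwise. Define
$$
\rho=\frac{K\sqrt t}{n},\qquad \psi=\min\{\rho\sqrt\ell,\ \sqrt\rho,\ 1\}.
$$
Then $\psi\ge\min(\rho,1)$, and $\psi=K\sqrt{t\ell}/n$ whenever $\rho\ell\le1$.

### 3.2. Main results

**Theorem 1 (Lower bound).** *Under Condition 1,*
$$
\mathcal R_{\rm inn}\ge c\sqrt\psi,\qquad \mathcal R_{\rm blk}\ge c\big[\min\{1,\sqrt{t/n}\}+\psi\big].
$$

When $K\le\sqrt n$, the matrices used in the proof have bounded absolute row sums. The bound then persists under the most favorable case, $\alpha=0$, of the cone invertibility condition in [6].

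The next two theorems show how tight the bound is.

**Theorem 2 (Row refitting).** *Suppose $\ell\le t\le K^2$ and $K\lambda\le c_0$ for a sufficiently small constant $c_0$. With probability $1-O(p^{-\delta})$, uniformly over $\mathcal G(M,K)$, procedure a) satisfies*
$$
\|\widehat\Gamma-\Gamma\|^2\le C\frac{K\sqrt{t\ell}}n,\qquad \|\widehat\Omega_A-\Omega_A\|\le C\sqrt{t/n}.
$$

**Theorem 3 (Constrained fitting).** *Suppose $1\le t\le K^2$ and $\rho\ell\le c_0$ for a sufficiently small constant $c_0$. With probability $1-O(p^{-\delta})$, uniformly over $\mathcal G(M,K)$, procedure b) satisfies*
$$
\|\widehat\Gamma-\Gamma\|^2\le C\rho\ell,\qquad \|\widehat\Omega_A-\Omega_A\|\le C\big\{\sqrt{(t+\ell)/n}+\rho\ell\big\}.
$$

**Corollary 1.** *Assume Condition 1.*

*a) (Exact rates) If $K\lambda\le c_0$, then*
$$
\mathcal R_{\rm inn}\asymp (K/n)^{1/2}(t\ell)^{1/4},\qquad \mathcal R_{\rm blk}\asymp\sqrt{t/n}.
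$$

*b) (Loss of the oracle rate) If $p\to\infty$, $K\lambda\to\infty$ and $t=o(n)$, then $\mathcal R_{\rm blk}/\sqrt{t/n}\to\infty$.*

*c) (All degrees) We have $c\min(1,\rho)\le\mathcal R_{\rm inn}^2\le C\min(1,\rho\ell)$ and*
$$
c\min\{1,\sqrt{t/n}+\rho\}\le\mathcal R_{\rm blk}\le C\min\{1,\sqrt{t/n}+\rho\ell\}.
$$

Thus the sparsity scale $K\asymp\lambda^{-1}$ at which the theory of [6] stops is the threshold for the oracle rate, for all block sizes $t=o(n)$ in Condition 1. Below it, the estimated innovations improve on the columnwise bound: their error grows like $t^{1/4}$, whereas stacking $t$ columnwise error bounds gives $t^{1/2}$.

### 3.3. The bias of ISEE on a growing block

Recall how ISEE works. For each block $A_l$ of a partition, it regresses every column of $\mathbf X_{A_l}$ on $\mathbf X_{A_l^c}$ by the scaled Lasso with standardized columns and penalty level $\lambda_0$. From the residuals $\widehat{\mathbf E}_l$ it forms $\widehat{\mathbf X}_{A_l}=\widehat{\mathbf E}_l(\widehat{\mathbf E}_l^T\widehat{\mathbf E}_l/n)^{-1}$. The initial estimator is $\widehat{\mathbf X}^T\widehat{\mathbf X}/n$. The bias corrected estimator keeps the diagonal blocks. In the other blocks it adds terms linear in the fitted coefficients and reverses the sign. Condition 1 of [6] implies $\lambda_0\ge(2+\eta)\lambda$ for a constant $\eta>0$.

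**Proposition 1.** *Suppose $p\to\infty$, $\lambda=o(1)$, $t=o(n)$, $K\ge2$, $p\ge t+K$ and $\lambda_0\ge(2+\eta)\lambda$. Let $A$ be one block, or a union of blocks, of the partition. There is $\Omega\in\mathcal G(M,K)$ for which, with probability tending to one, both the initial and the bias corrected ISEE estimators satisfy*
$$
\|(\widehat\Omega_{\rm ISEE})_A-\Omega_A\|\ge c\min\{1,\ K\min(K,t)\lambda^2\}-C\sqrt{(t+\ell)/n}.
$$
*Here $c$ may also depend on $\eta$.*

This does not conflict with the entrywise bounds of [6]. It shows that the entrywise biases can all point in one direction.

## 4. Applications to the choice of block size

Let $K\asymp n^\gamma$ and $t\asymp n^\tau$ with $0<\tau<2\gamma$. Suppose $p\ge K^\nu$ and $\log p=n^{o(1)}$.

*Moderate degree, $1/3<\gamma<1/2$.* For $t=K$, the error of ISEE can be of order $K^2\lambda^2$ or larger. This is polynomially larger than the oracle rate $\sqrt{K/n}$, which row refitting attains.

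*Large degree, $1/2<\gamma<1$.* The whole matrix cannot be estimated consistently, and
$$
\mathcal R_{\rm blk}=n^{\min\{0,\ \gamma+\tau/2-1\}+o(1)}.
$$
A block can be estimated consistently if $\tau<2(1-\gamma)$, and cannot if $\tau>2(1-\gamma)$. ISEE is already inconsistent in the worst case for $1-\gamma<\tau<1$. For example, when $K\asymp n^{3/4}$ the limit is about $n^{1/2}$ nodes, while ISEE can fail beyond about $n^{1/4}$.

## 5. Discussions

Under Condition 1, we have determined the minimax rates up to constants when $K\lambda$ is small. For larger $K\lambda$ a gap remains. The bounds on $\mathcal R_{\rm blk}$ and $\mathcal R_{\rm inn}^2$ differ by a factor of order at most $\sqrt{\log p}$ when $\rho\ell\le1$, and at most $\log p$ otherwise. We do not know whether a polynomial time method attains the $\sqrt t$ dependence for $K\gg\sqrt n$. Both procedures use $K$ and $M$, and adaptation to these is also left open.

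## Appendix A. Proofs of main results

### A.1. Proof of Theorem 1

Let $c_1>0$ be small, depending only on $M$ and $\nu$. In this proof $C$ is an absolute constant. We treat two cases together:
$$
\text{(I)}\ \ \varepsilon=\varepsilon_0=c_1\psi;\qquad\quad \text{(II)}\ \ \varepsilon=c_1\min\{1,\sqrt{t/n}\},\ \ \varepsilon_0=0.
$$
It suffices to prove $\mathcal R_{\rm blk}\ge\varepsilon/10$ in both cases and $\mathcal R_{\rm inn}\ge\sqrt\varepsilon/10$ in case (I).

Since $\sqrt t\le K$, we have $t/n\le\rho$. Hence $\varepsilon\le c_1\min(1,\sqrt\rho)$ in both cases, which gives
$$
n\varepsilon^2/K^2\le c_1^2,\qquad n\varepsilon^4/K^2\le c_1^4,\qquad n^2\varepsilon^4/K^2\le c_1^4t. \tag{5}
$$
Put $B=A^c$. Condition 1 implies $K\ge\ell$ and $|B|\ge p/2$.

*Part 1. A random graph.* The links inside $A$ form a symmetric $t\times t$ matrix $W$ with zero diagonal. Its entries above the diagonal are independent, equal to $b$ with probability $q$ and to zero otherwise, where
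$$
q=\min\Big\{1,\frac K{8(t-1)}\Big\},\qquad b=\frac{\varepsilon}{q(t-1)}.
$$
Let $F=W-EW$. If $q=1$ then $F=0$, and if $q<1$ then $b=8\varepsilon/K$.

The links leaving $A$ form a $|B|\times t$ matrix $\Delta$, independent of $W$, with independent rows $\Delta_i^T$. With probability $1-\pi$ we set $\Delta_i=0$. Otherwise $\Delta_i=a\mathbf 1_J$, where $J$ is a uniformly random $r$-subset of $A$ and
$$
r=\lfloor\sqrt{t\ell}\rfloor,\qquad \pi=\frac{tK}{8r|B|},\qquad a^2=\frac{8\varepsilon_0}{K(r-1)}.
$$
Condition 1 gives $\max(\ell-1,\sqrt t)\le r\le\min(t,K)$ and $\pi\le K^2/p\le1$. Since $\varepsilon_0\le c_1K\sqrt{t\ell}/n$,
$$
na^2\le9c_1. \tag{6}
$$

Write $\Delta^T\Delta=\Lambda+G$, where $\Lambda$ is its diagonal part. The parameters were chosen so that
$$
EW=\varepsilon\,\frac{\mathbf 1\mathbf 1^T-I}{t-1},\qquad EG=\varepsilon_0\,\frac{\mathbf 1\mathbf 1^T-I}{t-1}.
$$
Define
$$
\Omega=\begin{pmatrix}I+W+\Lambda&\Delta^T\\ \Delta&I\end{pmatrix},\qquad \Theta=I+W-G.
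$$
When $\Theta$ is positive definite, this is the model
$$
\mathbf x_A\sim N(0,\Theta^{-1}),\qquad \mathbf x_B\mid\mathbf x_A\sim N(-\Delta\mathbf x_A,I). \tag{7}
$$
In case (I), the means of $W$ and $G$ cancel in $\Theta$.

We now restrict to typical graphs. The number of nonzero entries in a row of $W$, or in a column of $\Delta$, is binomial with mean at most $K/8$. It exceeds $K/4$ with probability at most $e^{-K/24}=o(1/t)$.

A closed walk $(j_1,j_2,j_3,j_4)$ contributes to $E\operatorname{tr}F^4$ only if $j_1=j_3$ or $j_2=j_4$. For $q<1$ this gives
$$
E\operatorname{tr}F^4\le tb^4\{2(K/8)^2+K/8\}\le Ct\varepsilon^4/K^2.
$$
Each $G_{jk}$ is $a^2$ times a binomial variable, so $E\|G-EG\|_F^2\le ta^2\varepsilon_0$. By Markov's inequality, each of the following independent events has probability at least $1/2$:

- $\mathcal E_W$: every row of $W$ has at most $K/4$ nonzero entries, and $\operatorname{tr}F^4\le Ct\varepsilon^4/K^2$;
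- $\mathcal E_\Delta$: every column of $\Delta$ has at most $K/4$ nonzero entries, and $\|G-EG\|_F^2\le4ta^2\varepsilon_0$.

On their intersection, using $t\le K^2/\ell$,
$$
\|W\|_1\le2\varepsilon,\quad \|G\|_1\le2\varepsilon_0,\quad \|\Lambda\|\le\frac{2\varepsilon_0}{r-1},\quad \|F\|\le \frac{C\varepsilon}{\ell^{1/4}},\quad \|G-EG\|\le \frac{C\varepsilon_0}{\ell^{1/2}}. \tag{8}
$$
For large $p$, it follows that
$$
\|\Omega_A-I-\varepsilon\mathbf 1\mathbf 1^T/t\|\le\varepsilon/100,\qquad \|\Delta^T\Delta-\varepsilon_0\mathbf 1\mathbf 1^T/t\|\le\varepsilon_0/100. \tag{9}
$$
All degrees are at most $K$, and $\|\Omega-I\|\le2\varepsilon+2\sqrt\varepsilon$. Thus $\Omega\in\mathcal G(M,K)$ for small $c_1$.

Let $P$ be the joint law of $(W,\Delta,\mathbf X)$ with the graph conditioned on $\mathcal E_W\cap\mathcal E_\Delta$. Let $f$ be the resulting density of $\mathbf X$, and let $f_0$ be its density when $\Omega=I$. Parts 2–4 prove the Kullback–Leibler bound
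$$
\mathrm{KL}(f,f_0)\le t/40. \tag{10}
$$

*Part 2. Decoupling the two kinds of links.* Define an auxiliary law $\widetilde P$ as follows. The matrix $W$ is conditioned on $\mathcal E_W$, while $\Delta$ is independent of it and unconditioned. The rows of $\mathbf X_A$ are $N(0,I-F)$, and $\mathbf X_B$ is generated from $\mathbf X_A$ as in (7). Let $\tilde f$ be the density of $\mathbf X$ under $\widetilde P$.

Consider two centered normal laws whose precision matrices have spectra in $[1/2,2]$. Their divergence is at most $C$ times the squared Frobenius distance between those matrices. Here the difference is
$$
\Theta-(I-F)^{-1}=(EW-EG)-(G-EG)-F^2(I-F)^{-1}.
$$
Multiplied by $n$, the squared Frobenius norms of the three terms are at most $2c_1^2t$, $36c_1^2t$ and $Cc_1^4t$. These bounds follow from the definition of the two cases, from (6) and from (5), respectively. Conditioning on $\mathcal E_\Delta$ contributes at most $\log2$ to the divergence. The chain rule and data processing give
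$$
\mathrm{KL}(f,\tilde f)\le \mathrm{KL}(P,\widetilde P)\le\log2+Cc_1^2t. \tag{11}
$$

Under $\widetilde P$ the rows of $\Delta$ are independent of each other and of $\mathbf X_A$. Therefore
$$
\frac{\tilde f}{f_0}=L_A\prod_{i\in B}(1-\pi+\pi L_i),\qquad L_i=E_d\exp\{-\mathbf X_i^T\mathbf X_Ad-\|\mathbf X_Ad\|^2/2\}.
$$
Here $L_A$ is the marginal likelihood ratio of $\mathbf X_A$, $\mathbf X_i$ is the $i$th column of $\mathbf X$, and $d=a\mathbf 1_J$ for a fresh uniform $r$-subset $J$.

The variational inequality for the divergence gives $E_P\log L_A\le\mathrm{KL}(f,\tilde f)+\log E_{\widetilde P}L_A$. Using also $\log(1+y)\le y$, we obtain
$$
\mathrm{KL}(f,f_0)\le2\,\mathrm{KL}(f,\tilde f)+\log E_{\widetilde P}L_A+\pi\sum_{i\in B}E_P(L_i-1). \tag{12}
$$

*Part 3. The nodes inside the block.* If $q=1$, then $L_A=1$. Otherwise, Gaussian integration gives
$$
E_{\widetilde P}L_A=E_{f_0}L_A^2=E\det(I-FF')^{-n/2},
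$$
where $F,F'$ are independent copies conditioned on $\mathcal E_W$. Since $\|FF'\|\le1/2$, the power series of the logarithm yields
$$
-\log\det(I-FF')\le\operatorname{tr}(FF')+\|FF'\|_F^2.
$$
By (5), $n\|FF'\|_F^2\le n(\operatorname{tr}F^4\operatorname{tr}F'^4)^{1/2}\le Cc_1^4t$. Removing the conditioning then costs a factor of at most 4.

Without conditioning, the variables $nF_{jk}F'_{jk}$, $j<k$, are independent and centered. They are bounded by $nb^2\le64c_1^2\le1$ and have second moments at most $(nb^2q)^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$
E\exp\Big\{\frac n2\operatorname{tr}(FF')\Big\}\le\exp\{(t-1)^2n^2b^4q^2\}=\exp(64n^2\varepsilon^4/K^2).
$$
Applying (5) again gives
$$
\log E_{\widetilde P}L_A\le\log4+Cc_1^4t. \tag{13}
$$

*Part 4. The nodes outside the block.* By (7),
$$
E_P(L_i\mid W,\Delta,\mathbf X_A)=E_d\exp(\Delta_i^T\mathbf X_A^T\mathbf X_Ad).
$$
This equals one when $\Delta_i=0$. Fix $W,\Delta$ with $\Delta_i\ne0$, and fix $d$.

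By (8), $\|\Theta-I\|_1\le1/2$, so $\|\Theta^{-1}\|_1\le2$. The normal variables $\xi_1=\Delta_i^T\mathbf x_A$ and $\xi_2=d^T\mathbf x_A$ have variances $\sigma_1^2,\sigma_2^2\le2ra^2\le32\varepsilon/K$. Their covariance is $\sigma_{12}=d^T\Theta^{-1}\Delta_i$. All three quantities are small, so
$$
Ee^{\xi_1\xi_2}=\{(1-\sigma_{12})^2-\sigma_1^2\sigma_2^2\}^{-1/2}\le\exp(2|\sigma_{12}|+\sigma_1^2\sigma_2^2).
$$
By (5), $n\sigma_1^2\sigma_2^2\le1$.

Put $h_k=2na|(\Theta^{-1}\Delta_i)_k|$. Then $2n|\sigma_{12}|\le\sum_{k\in J}h_k$, and (6) gives
$$
\max_kh_k\le4na^2\le1,\qquad \sum_kh_k\le4na^2r\le36c_1r.
$$
The expectation of a convex function of a sum sampled without replacement is at most its value under sampling with replacement [7, Theorem 4]. Together with $e^h\le1+2h$ on $[0,1]$, this yields
$$
E_P(L_i\mid W,\Delta)\le e\Big(\frac1t\sum_ke^{h_k}\Big)^r\le e\cdot\exp(72c_1r^2/t)\le e\,p^{72c_1}.
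$$

On $\mathcal E_\Delta$ there are at most $tK/(4r)$ nonzero rows. Since $r^2\ge t$ and $|B|\ge p/2$,
$$
\pi\sum_{i\in B}E_P(L_i-1)\le\frac{e\,t^2K^2p^{72c_1}}{32r^2|B|}\le t\,p^{72c_1-1+2/\nu}. \tag{14}
$$
This is $o(t)$ when $72c_1<1-2/\nu$. Inserting (11), (13) and (14) in (12) proves (10) for small $c_1$ and large $p$, because $t\ge\ell$.

*Part 5. An unknown direction.* Let $\mathcal V\subset\{-1,1\}^t$ be a maximal set with $|v^Tv'|\le t/2$ for distinct elements. For a fixed $v$, at most a fraction $2e^{-t/8}$ of the cube violates this inequality. Hence $|\mathcal V|\ge e^{t/8}/2$.

For $v\in\mathcal V$, multiply the coordinates in $A$ by the signs $v$, and call the resulting mixture density $f_v$. This operation preserves $\mathcal G(M,K)$ and $f_0$. Thus (10) holds for $f_v$, and (9) holds with $v$ in place of $\mathbf 1$. By Fano's inequality, any rule identifies a uniformly chosen $v$ with probability at most
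$$
\frac{t/40+\log2}{t/8-\log2}<\frac12.
$$

The matrices $\varepsilon vv^T/t$ are at least $\sqrt3\,\varepsilon/2$ apart in spectral norm. By (9), an estimate of $\Omega_A$ with error at most $\varepsilon/10$ identifies $v$.

In case (I), suppose $\|\widehat\Gamma-\Gamma\|\le\sqrt\varepsilon/10$, and let $\widehat\Delta$ consist of the rows of $\widehat\Gamma$ in $B$. Then (9) gives $\|\widehat\Delta^T\widehat\Delta-\varepsilon vv^T/t\|\le\varepsilon/4$, which also identifies $v$. Neither accuracy can therefore be guaranteed with probability $2/3$. ∎

### A.2. Proof of Theorem 2

Condition on $\Omega^0$ satisfying (2), and put $R=\Omega-\Omega^0$. Each row and column of $R$ has at most $K+1$ nonzero entries. Consequently
$$
\|R\|\le CK\lambda,\qquad \max_i\|R_{i\cdot}\|^2\le CK\lambda^2,\qquad \|R_{\cdot A}\|_F^2\le CtK\lambda^2. \tag{15}
$$

*Part 1. One round.* Fix an input $U$ whose error $D=U-\Gamma$ satisfies $\|D\|\le1$, and let $m\le N\le n$. We show that, with probability $1-O(p^{-\delta-1})$,
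$$
\|U^+-\Gamma\|^2\le C_2\big(m/N+K^2\lambda^2\|D\|^2\big). \tag{16}
$$

Write $Y_k=Z+\Xi_k$, where
$$
Z=R\Sigma U=R_{\cdot A}+R\Sigma D,\qquad \Xi_k=-\Omega^0(S_k-\Sigma)U.
$$
Denote the $i$th rows of $Z$, $\Xi_k$ and $R_{\cdot A}$ by $z_i$, $\xi_{ki}$ and $r_i$. By (15),
$$
\|z_i-r_i\|^2\le CK\lambda^2\|D\|^2. \tag{17}
$$

We have $N\ge m\ge t\ge\ell$, and $\|\Omega^0\|$ and $\|U\|$ are bounded. Lemma 1(a) and a union bound give, for all $i$ and $k=1,2$,
$$
\|\xi_{1i}\|\le C\sqrt{t/N},\qquad |\langle\xi_{ki},z_i\rangle|\le C\|z_i\|\sqrt{\ell/N},\qquad |\langle\xi_{2i},\xi_{1i}\rangle|\le C\|\xi_{1i}\|\sqrt{\ell/N}.
$$
For the last bound we condition on the first batch. With $\zeta=\sqrt{t\ell}/N$, it follows that
$$
\big|s_i-\|z_i\|^2\big|\le\|z_i\|^2/2+C\zeta. \tag{18}
$$

Suppose $i\notin H$. Then $|H|=m$, so by (15) some $h\in H$ has $\|r_h\|^2\le CtK\lambda^2/m\le C\zeta$. Since $s_i\le s_h$, (18) gives $\|z_i\|^2\le3\|z_h\|^2+C\zeta$. By (17),
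$$
\|r_i\|^2\le C(\zeta+K\lambda^2\|D\|^2).
$$
Lemma 2 and $K\zeta\le m/N$ now give
$$
\|\Pi_{H^c}R_{\cdot A}\|^2\le C(m/N+K^2\lambda^2\|D\|^2).
$$

Finally,
$$
U^+-\Gamma=-\Pi_{H^c}R_{\cdot A}+\Pi_HR\Sigma D+\Pi_H\Xi_3.
$$
The second term has norm at most $CK\lambda\|D\|$. The set $H$ is independent of the third batch, so Lemma 1(a) bounds the last term by $C\sqrt{m/N}$. This proves (16).

*Part 2. Iteration.* By definition, $K^2\ell\le2^{j_0}m\le4K^2\ell$. For small $c_0$ we therefore have $N_j\ge2^{-j}n/24\ge m$ for all $j\le j_0$. The rounds use at most $n/4$ observations in total.

Let $e_j$ be the squared error after the round with batch size $N_j$, and let $e_{j_0+1}$ be the initial squared error. We claim that
$$
e_j\le C_32^jm/n
$$
for a constant $C_3\ge48C_2$. For $j=j_0+1$, this follows from (15) if $C_3$ is large.

Choose $c_0$ so that $8C_3c_0^2\le1$. If the claim holds at $j+1$, then $e_{j+1}\le8C_3K^2\lambda^2\le1$, so (16) applies and gives
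$$
e_j\le(24C_2+2C_2C_3c_0^2)\,2^jm/n\le C_32^jm/n.
$$
There are $j_0\le p$ rounds, so the total failure probability is $O(p^{-\delta})$.

The case $j=1$ is the first assertion. The second follows from Lemma 3, since $K\sqrt{t\ell}/n=K\lambda\sqrt{t/n}$. ∎

### A.3. Proof of Theorem 3

Here $t\le m$ and $m\lambda^2\le2c_0$. We have $S\Gamma-I_{\cdot A}=(S-\Sigma)\Gamma$. Apply Lemma 1(a) to each entry, and to each of the at most $p^m$ sets of $\min(m,p)$ rows. This shows that $\Gamma$ satisfies (4) with probability $1-O(p^{-\delta})$. We work on this event and on that of Lemma 1(b), and put $D=\widehat\Gamma-\Gamma$.

A column $w$ of $D$ has at most $2K+2$ nonzero entries, and $\|Sw\|_{\max}\le2C_1\lambda$. Since $K\lambda^2$ is small, Lemma 1(b) gives
$$
c\|w\|^2\le w^TSw\le2C_1\lambda\sqrt{2K+2}\,\|w\|.
$$
Hence every column of $D$ has $L_1$-norm at most $CK\lambda$.

Now let $w=Du$ for any unit vector $u\in\mathbb R^t$. Then $\|w\|_1\le CK\lambda\|u\|_1\le Cm\lambda$. Let $T$ index the $\min(m,p)$ coordinates of $Sw$ that are largest in absolute value. Both $\widehat\Gamma$ and $\Gamma$ satisfy (4), so $\|\Pi_TSw\|\le2C_1\sqrt m\,\lambda$. Every coordinate of $Sw$ outside $T$ is therefore at most $2C_1\lambda$ in absolute value. By Lemma 1(b),
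$$
c\|w\|^2\le w^TSw+C\lambda^2\|w\|_1^2\le C\sqrt m\,\lambda\|w\|+Cm\lambda^2+Cm^2\lambda^4.
$$
Thus $\|Du\|^2\le Cm\lambda^2\le C\rho\ell$ for every unit $u$. Lemma 3 completes the proof. ∎

### A.4. Proof of Corollary 1

For part a, $\rho\ell\le K^2\lambda^2/\sqrt\ell\le1$. Hence $\psi=K\sqrt{t\ell}/n$, and Theorems 1 and 2 match.

For part b,
$$
\frac{\psi}{\sqrt{t/n}}=\min\big\{K\lambda,\ (K/\sqrt t)^{1/2},\ (n/t)^{1/2}\big\},
$$
which diverges because $K/\sqrt t\ge\sqrt\ell$.

For part c, the lower bounds follow from $\psi\ge\min(1,\rho)$. The upper bounds follow from Theorem 3 if $\rho\ell\le c_0$, and from the zero estimator otherwise. ∎

### A.5. Proof of Proposition 1

Let $k=\lfloor K/2\rfloor$ and $s=\min(t,k)$. Let $\Delta$ equal $a$ on a $k\times s$ submatrix and zero elsewhere, where $a^2=c_2\min\{\lambda^2,1/(ks)\}$. For small $c_2$,
$$
\Omega=\begin{pmatrix}I+\Delta^T\Delta&\Delta^T\\ \Delta&I\end{pmatrix}\in\mathcal G(M,K).
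$$
In this model $\mathbf x_A\sim N(0,I)$, whereas
$$
\|\Omega_A-I\|=ksa^2\ge c\min\{1,K\min(K,t)\lambda^2\}.
$$

After minimizing over the noise level, the scaled Lasso objective is proportional to
$$
\Big\|\mathbf X_j-\sum_i\beta_i\mathbf X_i\Big\|+\lambda_0\sum_i\|\mathbf X_i\||\beta_i|.
$$
By the Cauchy–Schwarz inequality, zero is its unique minimizer if the cosine between $\mathbf X_j$ and each regressor is less than $\lambda_0$ in absolute value.

For $j\in A$ and $i\ne j$, write $\mathbf X_i=\mathbf z-a'\mathbf X_j$ with $a'\in\{0,a\}$. Here $\mathbf z$ is independent of $\mathbf X_j$ and has i.i.d. centered normal entries with variance at least one. By the spherical cap bound, the absolute cosine between $\mathbf z$ and $\mathbf X_j$ exceeds $y=(2+\eta/2)\lambda$ with probability at most $2e^{-ny^2/2}=o(p^{-2})$. Also $\|\mathbf X_j\|\le2\|\mathbf z\|$ except with probability $O(e^{-cn})=o(p^{-2})$.

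With probability tending to one, all the required absolute cosines are thus at most $(y+2a)/(1-2a)$. This is less than $\lambda_0$ for small $c_2$, so all regressions with a response in $A$ return zero.

Let $S_A=\mathbf X_A^T\mathbf X_A/n$, and let $V$ be the inverse of its block-diagonal part. On $A$, the initial estimator equals $VS_AV$ and the bias corrected estimator equals $2V-VS_AV$. By Lemma 1(a), $\|S_A-I\|\le C\sqrt{(t+\ell)/n}=o(1)$ with probability tending to one. The same bound holds for the block-diagonal part. Both estimators are therefore within $C\sqrt{(t+\ell)/n}$ of $I$, and the triangle inequality finishes the proof. ∎

## Appendix B. Technical results

**Lemma 1.** *Let $S$ be the sample covariance matrix of $N$ observations from $N(0,\Sigma)$, where $\Sigma$ has spectrum in $[M^{-1},M]$.*

*(a) Fix $U\in\mathbb R^{p\times k}$, $V\in\mathbb R^{p\times k'}$ and $z>0$, and put $y=(k+k'+z)/N$. With probability at least $1-2e^{-z}$,*
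$$
\|U^T(S-\Sigma)V\|\le C\|U\|\|V\|\max(\sqrt y,y).
$$

*(b) With probability at least $1-Ce^{-cN}$, every $w\in\mathbb R^p$ satisfies $w^TSw\ge c\|w\|^2-C(\ell/N)\|w\|_1^2$.*

*Proof.* For (a), project the standardized observations on the span of the columns of $\Sigma^{1/2}U$ and $\Sigma^{1/2}V$. This gives standard normal vectors in dimension at most $k+k'$. Their sample covariance matrix is within $C\max(\sqrt y,y)$ of the identity with the stated probability [15, Theorem 4.6.1].

For (b), Theorem 1 of [12] states that, with the given probability, all $w$ satisfy
$$
(w^TSw)^{1/2}\ge\tfrac14\|\Sigma^{1/2}w\|-9\max_j\Sigma_{jj}^{1/2}\sqrt{\ell/N}\,\|w\|_1.
$$
Rearranging and squaring gives the claim. ∎

**Lemma 2.** *If each column of a matrix $R$ has at most $k$ nonzero entries, then $\|R\|^2\le k\max_i\|R_{i\cdot}\|^2$.*

*Proof.* By the Cauchy–Schwarz inequality,
$$
\|Ru\|^2\le\sum_i\|R_{i\cdot}\|^2\sum_{j:R_{ij}\ne0}u_j^2.
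$$
Each $u_j^2$ appears at most $k$ times. ∎

**Lemma 3.** *Suppose $t+\ell\le n$. Given $\widehat\Gamma$ with $\|\widehat\Gamma-\Gamma\|\le1$, the estimator (1) satisfies, with probability $1-O(p^{-\delta})$,*
$$
\|\widehat\Omega_A-\Omega_A\|\le M\|\widehat\Gamma-\Gamma\|^2+C\sqrt{(t+\ell)/n}.
$$

*Proof.* Put $D=\widehat\Gamma-\Gamma$. Since $\Sigma\Gamma=I_{\cdot A}$, expanding (1) gives
$$
\widehat\Omega_A-\Omega_A=-D^T\Sigma D-\widehat\Gamma^T(S_0-\Sigma)\widehat\Gamma.
$$
The matrix $S_0$ is independent of $\widehat\Gamma$, so Lemma 1(a) applies to the last term. ∎
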